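# Robust Stabilization of Control-Affine Systems with a Prescribed Constant Settling Time by Static Feedback Selected Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth control-affine systems of dimension $n\ge3$ that satisfy the Lie algebra rank condition. A continuous time-invariant feedback is selected from one measurement of the initial state and is never changed. We prove that such feedback can assign an arbitrary constant settling time to all non-zero initial states if and only if the system is null controllable in arbitrarily small time, both globally and locally with small controls. The closed loop is Lyapunov stable, with small controls near the origin. It tolerates small measurement noises and disturbances on the infinite horizon, uniformly on bounded sets of initial states. Neither Brockett's condition nor a smooth control Lyapunov function is needed. If only an upper bound on the settling time is prescribed, a choice among $n+1$ feedback laws suffices, and on the $n$-torus no smaller number does. Locally, three laws suffice in every dimension $n\ge3$.

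## 1 Introduction

Some control tasks require the state to arrive at an equilibrium at an assigned instant $T$, neither earlier nor later. An autonomous closed loop cannot do this for all initial states, because its settling time decreases along trajectories [6]. Fixed-time controllers [21] therefore only bound the settling time. Exact arrival can be obtained with gains that blow up at $T$ [26], at the price of high sensitivity to measurement noise [1]. Recent designs and criteria for exact arrival can be found in [11], [17].

Polyakov and Krstic [22] proposed a static feedback whose gain depends on the initial state. Using generalized homogeneity, they obtained a constant settling time and input-to-state estimates for controllable linear plants. Their controller has no clock and no dynamics, and all that it remembers is one measurement. This raises the question of which nonlinear plants can be controlled in this way.

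The classical theory suggests a restrictive answer. Controllability does not imply stabilizability by continuous static feedback [7]. Discontinuous stabilizers exist [8], [2], and in some cases they are smooth outside a repulsive singular set [24]. However, a static stabilizer that tolerates measurement errors and disturbances exists only if there is a smooth control Lyapunov function [18]. For affine systems, this brings back Brockett's obstruction [4]. The known general remedies keep something running inside the controller: a periodic signal [10], a sampling clock [28], or a hysteresis logic [23]. Feedback parametrized by a stored state has also been used for driftless systems [19], but there the stored state is refreshed periodically.

We show that, under the assumptions below, one initial measurement can replace these mechanisms. Let the plant be smooth and control-affine, of dimension $n\ge3$, and let it satisfy the Lie algebra rank condition.

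- If it is small-time locally null controllable with small controls, then a choice among **three** static laws gives local stabilization within any prescribed time (Theorem 1).
- If it is also globally null controllable in arbitrarily small time, then a choice among **$n+1$** static laws gives global stabilization within any prescribed time (Theorem 2). This number is optimal in general (Section 5).
- If the law may depend on the whole initial state, then in both cases the settling time can be made **exactly $T$** for all non-zero initial states. The controllability assumptions are necessary for this to be possible for every $T$ (Theorem 3).

The law is selected at $t=0$ and no switching follows. All closed loops are robust to small persistent perturbations, including an error in the initial measurement. For analytic plants the rank condition is automatic, so the problem of [22] is solvable for every $T$ precisely when the corresponding open-loop problems are. Unlike the linear results of [22], our robustness estimates concern small perturbations only, and our laws are not given in closed form.

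The local construction places a nested sequence of periodic orbits through the origin. Each orbit traps perturbed solutions and passes nominal solutions to a smaller orbit. It uses the generic linear controllability theorem of Coron and Sontag [9], [27], a general position argument in the spirit of [10], and a Gramian feedback of Korobov's type [14]. The global construction uses $n+1$ optimal control problems whose singular sets have no common point; see [3] for a different use of nearly time-optimal synthesis. Counting continuous rules by topological methods is familiar from motion planning [12], and a related invariant of stabilization is studied in [5].

Section 2 formulates the problem and Section 3 collects the tools. Section 4 contains the stabilization theorems. Section 5 gives examples and lower bounds.

*Notation.* $M$ is a connected smooth manifold without boundary, with a complete Riemannian distance $d$ and a marked point $\mathbf 0$; the reader may take $M=\mathbb R^n$. We write $|x|=d(x,\mathbf 0)$, $\mathcal B_r=\{|x|<r\}$ and $\bar{\mathcal B}_r=\{|x|\le r\}$. Smooth means $C^\infty$. $\mathcal K$ is the class of continuous strictly increasing functions vanishing at zero. Open-loop controls are bounded and measurable unless stated otherwise. The symbol $\equiv$ denotes congruence modulo 3.

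## 2 Problem statement

The plant is
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in M,\quad u\in\mathbb R^m,\quad n=\dim M\ge3, \tag{1}$$
where $f$ and the columns $g_1,\dots,g_m$ of $g$ are smooth vector fields and $f(\mathbf 0)=0$. We use the following conditions.

- **(L)** For every $\varepsilon>0$, all points of some neighborhood of $\mathbf 0$ can be steered to $\mathbf 0$ in time at most $\varepsilon$ with $|u|\le\varepsilon$.
- **(G)** For every $\tau>0$, every point of $M$ can be steered to $\mathbf 0$ in time at most $\tau$.
- **(R)** The Lie algebra generated by $f,g_1,\dots,g_m$ has rank $n$ at every point. We write **(R$_0$)** when this is required only at $\mathbf 0$.

All three hold for controllable linear plants and for bracket-generating driftless systems. For analytic plants, (L) implies (R$_0$) and (G) implies (R), because the dimension of an orbit equals the Lie rank [20].

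A *static law* is a continuous map $k:M\to\mathbb R^m$ that is smooth on $M\setminus\{\mathbf 0\}$ and satisfies $k(\mathbf 0)=0$. Given $T>0$, we look for static laws $k^r$, indexed by the measured initial state $r$, such that the solution $x^r$ of
$$\dot x=F(x,k^r(x)),\qquad x(0)=r, \tag{2}$$
reaches $\mathbf 0$ exactly at time $T$ for every $r\ne\mathbf 0$, in a stable and robust way. We also ask how many different laws are needed when arrival no later than $T$ is enough.

## 3 Preliminaries

### 3.1 Stability notions

**Definition 1.** A *$\delta$-trajectory* of a static law $k$ is a locally absolutely continuous curve $x$ such that, for almost every $t$,
$$|\dot x(t)-F(x(t),k(\hat x))|\le\delta\quad\text{for some }\hat x\text{ with }d(\hat x,x(t))\le\delta .$$

This covers arbitrary measurement noises and additive disturbances of magnitude $\delta$.

**Definition 2.** Let $X$ be a closed neighborhood of $\mathbf 0$. A family $(k^r)_{r\in X}$ of static laws is a *robust $T$-stabilizer on $X$* if the following hold.

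- **(S1)** For $r\in X$, problem (2) has a unique forward solution, and $x^r(t)=\mathbf 0$ for $t\ge T$.
- **(S2)** There is $\alpha\in\mathcal K$ such that $|x^r(t)|\le\alpha(|r|)$ for all $t\ge0$ and $r\in X$. Moreover, $k^r(x)\to0$ as $(x,r)\to(\mathbf 0,\mathbf 0)$.
- **(S3)** For every $R>0$ there are $\delta_R>0$ and $\beta_R\in\mathcal K$ with the following property. If $r\in X\cap\bar{\mathcal B}_R$ and $\delta\le\delta_R$, then every $\delta$-trajectory of $k^r$ with $d(x(0),r)\le\delta$ satisfies
$$d(x(t),x^r(t))\le\beta_R(\delta)\quad\text{for all }t\ge0\text{ in its domain.}$$

The stabilizer has a *constant settling time* if, in addition, $x^r(t)\neq\mathbf 0$ whenever $r\ne\mathbf 0$ and $t<T$.

By (S3), perturbed solutions do not blow up, and $|x(t)|\le\beta_R(\delta)$ for all $t\ge T$. The estimate is uniform as $r\to\mathbf 0$, so it holds even when the noise is much larger than the initial state.

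### 3.2 Regular trajectories

Assume (R$_0$). Since $f(\mathbf 0)=0$, some $g_i(\mathbf 0)$ is non-zero, say $g_1(\mathbf 0)$. Fix coordinates centered at $\mathbf 0$ in which $g_1=\partial/\partial x_1$. Changing the metric on a compact set does not affect Definition 2, so we take it Euclidean near $\mathbf 0$ in these coordinates. On a small coordinate ball $\mathcal B_{\bar\varepsilon}$, with $\bar\varepsilon<1$, the fields $g_i$ and the brackets of $f,g_1,\dots,g_m$ of length at least two span $\mathbb R^n$. This is the strong accessibility rank condition.

A trajectory $(\gamma,u)$ of (1) is *$\varepsilon$-small* if it lies in $\mathcal B_\varepsilon$ and $\|u\|_\infty<\varepsilon$. A smooth trajectory is *regular at $t$* if the columns of
$$\big(\tfrac d{dt}-\partial_xF(\gamma(t),u(t))\big)^l g(\gamma(t)),\qquad l\ge0,$$
span $\mathbb R^n$. This condition is open in $t$ and in the $C^\infty$ topology, and it is invariant under smooth feedback and changes of coordinates. It implies that the linearized system is controllable on every interval containing $t$ [25]. By density, smooth controls supported inside that interval suffice. We use the following known result.

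**Genericity theorem** (Coron [9]; see also Sontag [27]). *Under the strong accessibility rank condition on $\mathcal B_{\bar\varepsilon}$, for any compact interval $I$ there is a dense set of controls in $C^\infty(I,\mathbb R^m)$ all of whose trajectories $I\to\mathcal B_{\bar\varepsilon}$ are regular at every $t\in I$.*

We also use flow-box coordinates. Let $h$ be a smooth feedback and consider a short non-constant arc of an orbit of $Y=F(\cdot,h(\cdot))$. Take a transversal disc with coordinate $y\in\mathbb R^{n-1}$, centered on the arc. Let $\Psi(\theta,y)$ be the image of $y$ under the time-$\theta$ flow of $Y$. With $u=h(x)+v$, the plant becomes
$$\dot\theta=1+b(\theta,y)v,\qquad \dot y=B(\theta,y)v . \tag{3}$$
Where the arc is regular, the columns of $\binom bB(\theta,0)$ and of its $\theta$-derivatives span $\mathbb R^n$.

### 3.3 Embedded trajectories

A trajectory that crosses itself cannot be generated by a smooth static law. The next lemma removes crossings, and it is the reason for assuming $n\ge3$.

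**Lemma 1.** *Assume (L) and (R$_0$). For every $\varepsilon\in(0,\bar\varepsilon)$ there is an open neighborhood $\mathcal O_\varepsilon$ of $\mathbf 0$ with the following property. Let $\tau\ge\varepsilon$ and suppose that:*

- *$\gamma^0,\gamma^1$ are smooth $\varepsilon$-small trajectories with non-zero velocities, defined near $t=0$ and $t=\tau$ respectively, and $\gamma^0(0)$, $\gamma^1(\tau)$ are distinct points of $\mathcal O_\varepsilon$;*
- *$Z$ is a compact set that is a countable union of smooth arcs and points, and $\gamma^0(t),\gamma^1(\tau-t)\notin Z$ for small $t>0$.*

*Then there is a smooth $\varepsilon$-small trajectory $\gamma:[0,\tau]\to M$ that is an embedding, avoids $Z$ on $(0,\tau)$, and is regular on some subinterval. Near the ends it coincides with $\gamma^0$ and $\gamma^1$, controls included.*

**Proof.** *Step 1: connecting points.* By (L), all points of an open neighborhood $\mathcal O$ of $\mathbf 0$ can be steered to $\mathbf 0$ by $\varepsilon$-small trajectories in time at most $\varepsilon/8$. Take a short regular $\varepsilon$-small trajectory from $\mathbf 0$ to a point of $\mathcal O$, and then return to $\mathbf 0$. The endpoint map is a submersion at this control. Hence a neighborhood of $\mathbf 0$ is reachable from $\mathbf 0$ by $\varepsilon$-small trajectories in time at most $\varepsilon/4$. One can also wait at $\mathbf 0$. So any two points of some neighborhood $\mathcal O_\varepsilon$ are joined by an $\varepsilon$-small trajectory of any duration at least $\varepsilon/2$.

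*Step 2: a smooth regular connection.* Take $0<a<\varepsilon/12$ so small that $\gamma^0|_{[0,3a]}$ and $\gamma^1|_{[\tau-3a,\tau]}$ are disjoint embedded arcs in $\mathcal O_\varepsilon$ which meet $Z$ at most at $t=0,\tau$. By the genericity theorem and a cutoff, a $C^\infty$-small change of the first control on $[a,3a]$ makes the first arc regular on $[2a,3a]$. Treat the second arc in the same way, backward in time. Join their inner ends in time $\tau-6a$ by Step 1.

Approximate the middle control in $L^1$ so that the whole control is smooth and has norm less than $\varepsilon$. The last arc is regular on $[\tau-3a,\tau-2a]$. By the implicit function theorem, the resulting error in $\gamma(\tau-2a)$ is cancelled by a $C^\infty$-small correction supported inside that interval.

Put $J=(2a,\tau-2a)$. Make the control generic on $[3a,\tau-3a]$ by a $C^\infty$-small change supported in $J$, and cancel the error again. The trajectory is now regular on $J$. On $[0,3a]\cup[\tau-3a,\tau]$ it is still an embedding that meets $Z$ at most at $t=0,\tau$.

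*Step 3: general position.* These properties survive $C^\infty$-small changes of the control that are supported in $J$ and keep $\gamma(\tau-2a)$ fixed. We use only such changes. The linearization is controllable on every subinterval of $J$. Therefore the values of $(\gamma,u)$ at any finite number of distinct instants of $J$ depend submersively on the parameter of a suitable finite-dimensional family of such changes. Below, compactness allows one family to serve for all the instants considered.

Fix a compact interval $J'\subset J$ whose interior contains $[3a,\tau-3a]$. Since $\partial F_1/\partial u_1=1$, parametric transversality lets us assume that $\dot\gamma_1$ has only simple zeros $t_1,\dots,t_s$ in $J'$, none at its ends.

The set $\{F=0\}$ is nowhere dense in the hypersurface $\{F_1=0\}$. Otherwise $F_2,\dots,F_n$, which are affine in $u$ and independent of $u_1$, would vanish for all $u$ on an open set of states, contrary to the rank condition. Move each $(\gamma(t_l),u(t_l))$ slightly, within the hypersurface, to a point where $F\ne0$. The zeros of $\dot\gamma_1$ in $J'$ remain the same, so $\gamma$ is now an immersion.

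There is then $a'>0$ such that all nearby curves are injective on intervals of length $a'$. Consider the differences
$$\gamma(t)-\gamma(t')\quad\text{and}\quad\gamma(t)-z,$$
where $t\in[3a,\tau-3a]$, $t'\in[0,\tau]$, $|t-t'|\ge a'$, and $z$ runs over one of the pieces of $Z$ in the chart. They depend submersively on the parameter of a suitable family, and on at most two other variables. Since $2<n$, none of them vanishes for almost every value of the parameter. ∎

### 3.4 Contraction with a fixed entrance

The next lemma gives arbitrarily strong contraction on a set of fixed size, with a fixed bound on the control.

**Lemma 2.** *Let $B(\theta,y)$ be smooth near $[-a,0]\times\{0\}$, where $0<a\le1$. Let the columns of $\partial_\theta^lB(0,0)$, $l\ge0$, span $\mathbb R^{n-1}$. There are $C_*>1$ and $\rho_0>0$ such that, for all $0<\rho\le\rho_0$ and $\eta>0$, some smooth $w(\theta,y)$ has the following properties:*

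- *$|w|\le C_*\rho$, and $w$ has compact support in $(-a,0)\times\{|y|<C_*\rho\}$;*
- *every solution of $dy/d\theta=B(\theta,y)w(\theta,y)$ with $|y(-a)|\le\rho$ satisfies $|y(0)|\le\eta$.*

**Proof.** Suppose that the derivatives up to order $l$ span, and put $p=2l+1$. With $s=-\theta$ and $B_0(s)=B(-s,0)$, define
$$W(s)=\int_0^s\sigma^{2p}B_0(\sigma)B_0(\sigma)^\top d\sigma .$$
For a unit vector $\xi$, the function $\lambda\mapsto B_0(s\lambda)^\top\xi$ on $[0,1]$ equals a polynomial of degree at most $l$, with coefficient norm at least $cs^l$, plus $O(s^{l+1})$. By the equivalence of norms on polynomials,
$$cs^{3p}I\preceq W(s)\preceq Cs^{2p}I$$
for small $s$, and hence for $0<s\le a$. Here and below $c,C>0$ do not depend on $\rho,\eta$.

Let $z=W^{-1}y$, $V=y^\top z$ and $w_0=-s^{2p}B_0^\top z$. Then
$$|y|^2\le Cs^{2p}V,\qquad|z|^2\le Cs^{-3p}V,\qquad|w_0|^2\le Cs^pV .$$
Under the feedback $w_0$,
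$$\frac{dV}{d\theta}=-s^{2p}|B_0^\top z|^2+2z^\top(B-B_0)w_0\le C|z||y||w_0|\le CV^{3/2}.$$
Put $V_0=2\rho^2\|W(a)^{-1}\|$. If $\rho_0$ is small, a solution with $V\le V_0$ at some instant has $V<2V_0$ at all later $\theta<0$.

Multiply $w_0$ by a cutoff in $V$ that equals $1$ for $V\le2V_0$ and $0$ for $V\ge3V_0$. The result is bounded by $C\rho$ and supported in $\{|y|\le C\rho\}$. To obtain $w$, multiply also by a cutoff in $\theta$ that is supported in $(-a,0)$ and equals $1$ on $[-a+\sigma,-\sigma]$.

On each of the two end intervals, $y$ changes by at most $C\rho\sigma$. For small $\sigma$ we therefore have $V\le V_0$ at $\theta=-a+\sigma$. Then $|y(-\sigma)|\le C\rho\sigma^p$, and $|y(0)|\le C\rho\sigma\le\eta$. ∎

### 3.5 Optimal syntheses in general position

**Lemma 3.** *Let $M'$ be an $n$-dimensional manifold, $K\subset M'$ a compact set, and $\tau>0$. For $i=0,\dots,n$, let $\dot x=f^i(x)+g^i(x)v$, $v\in\mathbb R^m$, be a smooth system on $M'$, and let $G_i$ be an open set whose closure misses $K$. Suppose that, for every $i$, the $i$-th system can steer every point of $K$ into $G_i$ in time less than $\tau$. Then there are open sets $O_0,\dots,O_n$ such that:*

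1. *$K\subset\bigcup_iO_i$, and $K\subset\overline{O_i}$ for every $i$;*
2. *for every compact $K_i\subset O_i$ there is a smooth compactly supported feedback $v_i$ under which all solutions of the $i$-th system starting in $K_i$ enter $G_i$ in time less than $\tau$.*

**Proof.** *Step 1: a family of optimal control problems.* Fix $i$ and omit it. By compactness there are a compact neighborhood $K'$ of $K$ disjoint from $G$, compact sets $G'\subset G$ and $E$, and numbers $\tau'<\tau$ and $R$, such that every point of $K'$ can be steered to $G'$ inside $E$, in time at most $\tau'$, with $\int|v|^2\le R$. Choose $\mu\in(0,1/2)$ with
$$(1+\mu)\tau'+\mu R/2+\mu<\Lambda:=(1-\mu)\tau-\mu .$$

Let $\iota:M'\to\mathbb R^q$ be an embedding with $|\iota|\le1$. Let $\psi\ge0$ be smooth, with $\psi=0$ on $G'$ and $\psi=\tau$ outside $G$. Let $\ell\ge1$ be smooth, with $\ell=1$ on $E$. For $c=(c_0,c')\in\mathbb R^{1+q}$ with $|c|<\mu$, minimize
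$$\int_0^t\Big(\ell(x)+c_0+\frac\mu2|v|^2\Big)ds+\psi(x(t))+c'\cdot\iota(x(t)) \tag{4}$$
over $t\ge0$ and $v\in L^2$. The value function $V$ is finite on $M'$, and $V<\Lambda$ on $K'$.

A process of cost less than $\Lambda$ satisfies
$$t<\tau,\qquad x(t)\in G,\qquad\int|v|^2\le2\tau/\mu,\qquad\int\ell\le2\tau.$$
Choose $\ell\ge L$ on a fixed compact layer surrounding $E$. Such a process spends time at most $2\tau/L$ in the layer, so it travels a distance $O(L^{-1/2})$ there. For large $L$, all such processes starting in $K'$ therefore remain in one compact set.

The direct method now gives minimizers from all points of $K'$, and they have $t>0$. The function $V$ is upper semicontinuous, since a control can be reused at nearby points. Hence limits of minimizers are minimizers.

*Step 2: extremals.* Put $H(x,p)=\ell+p\cdot f-|g^\top p|^2/(2\mu)$. The endpoint and the final time are free. Thus each minimizer is the projection of an orbit of $\dot x=H_p$, $\dot p=-H_x$, with
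$$v=-g^\top p/\mu,\qquad p(t)=d(\psi+c'\cdot\iota)(z),\qquad z=x(t),\qquad c_0=-H. \tag{5}$$

Let $\mathcal L$ be the open set of triples $\xi=(z,t,c')$, $t>0$, for which the orbit with this terminal condition exists on $[0,t]$. Each $\xi$ determines smoothly the initial point $\pi(\xi)=x(0)$, the parameter $c(\xi)=(-H,c')$, and the cost $\Phi(\xi)$ given by (4).

The map $(z,c')\mapsto(z,p(t))$ is a submersion into $T^*M'$, and the Hamiltonian flow is a local diffeomorphism. Hence $\pi$ is a submersion. The map $\Pi=(\pi,c)$ acts between manifolds of the same dimension $n+1+q$. By (5), the first variation formula reads
$$d\Phi=p(0)\cdot d\pi+t\,dc_0+\iota(z)\cdot dc' . \tag{6}$$

The pairs $\xi\ne\tilde\xi$ of non-critical points of $\Pi$ with $\Pi(\xi)=\Pi(\tilde\xi)$ form a manifold with local coordinates $(x,c)$. On it, (6) gives
$$\partial_c\big(\Phi(\xi)-\Phi(\tilde\xi)\big)=\big(t-\tilde t,\ \iota(z)-\iota(\tilde z)\big)\ne0 .$$
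So the pairs with equal costs form a manifold $\mathcal T$ of dimension $n+q$, on which $\pi$ is again a submersion.

Let $\mathcal P=\mathcal L\sqcup\mathcal T$. Call a point of $\mathcal P$ *singular* if it is critical for $(\pi,c)$. Equivalently, $dc$ has rank at most $q$ on $\ker d\pi$ there. All points of $\mathcal T$ are singular.

*Step 3: choice of the parameters.* Restore the index $i$. Since the maps $\pi_i$ are submersions, the tuples $(\zeta_0,\dots,\zeta_n)\in\prod_i\mathcal P_i$ with $\pi_0(\zeta_0)=\dots=\pi_n(\zeta_n)$ form a finite disjoint union of manifolds. Map each tuple to its parameters $(c^0,\dots,c^n)$. At a tuple of singular points, this map has rank at most
$$n+(n+1)q<(n+1)(q+1).$$

By Sard's theorem, almost every $(c^0,\dots,c^n)$ has the following property: for each $x\in M'$ there is an $i$ such that no singular point of $\mathcal P_i$ lies over $(x,c^i)$. By the theorems of Sard and Fubini we may also require that, for each $i$, this happens for almost every $x$. Fix such parameters with $|c^i|<\mu_i$.

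Let $O_i$ be the set of points of $\operatorname{int}K'_i$ whose minimizer is unique and is non-critical for $\Pi_i$. It contains every $x\in\operatorname{int}K_i'$ with no singular point over $(x,c^i)$. This proves claim 1.

If $x_l\to x\in O_i$, the terminal data of the minimizers from $x_l$ converge to those of the minimizer from $x$. So they are eventually given by the local inverse of $\Pi_i$. Thus $O_i$ is open, and on it both $V_i$ and the minimizer depend smoothly on $x$.

*Step 4: the feedback.* Omit $i$ again, and let $\hat K$ be the compact union of the minimizers starting in $K_i$. Let $a=x(s)$ lie on one of them. For $y$ near $a$, let $x_y$ be the trajectory with the same control and with $x_y(s)=y$. Let $J^-(y)$ be its running cost on $[0,s]$, and $J^+(y)$ the rest of its cost. Then
$$V(x_y(0))-J^-(y)\le V(y)\le J^+(y),$$
with equality at $y=a$, and $dJ^+(a)=p(s)$.

Both bounds are smooth, with uniform $C^2$ estimates on neighborhoods of uniform size. Therefore $dV(a)=p(s)$ and, in local coordinates,
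$$|V(y)-V(a)-dV(a)(y-a)|\le C|y-a|^2 .$$
As in [13], apply this to the pairs $(a,a')$, $(a,a'+e)$ and $(a',a'+e)$, where $a,a'\in\hat K$ are close and $|e|=|a-a'|$. It follows that $|dV(a)-dV(a')|\le6C|a-a'|$.

Hence $-g^\top dV/\mu$ is Lipschitz on $\hat K$ and extends to a compactly supported Lipschitz feedback. By (5) and uniqueness, its solutions from $K_i$ follow the minimizers, which end in the open set $G_i$ before time $\tau$. By compactness, solutions from $K_i$ still enter $G_i$ before time $\tau$ under a sufficiently close smooth approximation of this feedback. ∎

## 4 Prescribed-time stabilization by static feedback selected once

### 4.1 Local stabilization by three laws

The building block is a tube $N$ around a periodic orbit through the origin. A short part $Q$ of the tube, just upstream of the origin, compresses the flow onto the orbit.

**Lemma 4.** *Assume (L) and (R$_0$), and let $\varepsilon\in(0,\bar\varepsilon)$, $\nu=\pm1$. There are compact sets $Q\subset N\subset\mathcal B_\varepsilon$ with $\mathbf 0\in\operatorname{int}N$, a smooth feedback $h$, and an orbit segment $S\subset N$ of $Y=F(\cdot,h(\cdot))$, with the following properties.*

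1. *$S$ runs from $\partial Q$ to $\mathbf 0$ in time at most $\varepsilon/6$, and $(Q\cup S)\setminus\{\mathbf 0\}\subset\{\nu x_1<0\}$.*
2. *The $Y$-orbit of any $x\in N\setminus Q$ reaches $Q$ within $N$ in time at most $2\varepsilon$. For $x$ in a compact subset of $N\setminus(Q\cup S)$, these orbit segments stay at a positive distance from $\mathbf 0$.*
3. *For every $\eta>0$ there is a smooth feedback $h^\eta$, with $|h^\eta|\le2\varepsilon$ and $h^\eta=h$ outside $\operatorname{int}Q$. Under it, each segment from 2 continues across $Q$ in time at most $\varepsilon/3$, and then along a $Y$-orbit segment in $N\setminus\operatorname{int}Q$ that is $\eta$-close to $S$.*
4. *Let $S'\subset\{\nu x_1\ge0\}$ be a smooth arc, given in advance, from a point outside $\mathcal B_\varepsilon$ to $\mathbf 0$. Then $N$ can be chosen so that, at the first point of $S'$ in $N$, the boundary of $N$ is smooth and both $S'$ and $Y$ point strictly inward.*

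**Proof.** A generic control close to the constant $(\nu\varepsilon/2,0,\dots,0)$ gives a short regular trajectory $\Gamma$ with $\Gamma(0)=\mathbf 0$ and $\nu\dot\Gamma_1>0$. Take $a\le\varepsilon/6$ small. Apply Lemma 1 with $\tau=\varepsilon$ and $Z=\Gamma([-3a,3a])$ to join $\Gamma(3a)$ to $\Gamma(-3a)$. This extends $\Gamma|_{[-3a,3a]}$ to an embedded $\varepsilon$-small periodic trajectory of period $\omega\le2\varepsilon$. Its control is a smooth function on an embedded circle, so it extends to a smooth feedback $h$ with $|h|\le\varepsilon$.

Define $\Psi$ as in Section 3.2, with $\Psi(\theta,0)=\Gamma(\theta-a)$. It is an embedding near any compact segment of the $\theta$-axis shorter than $\omega$. Let $C_*$ be given by Lemma 2 for the system (3). For small $\rho$ and much smaller $c>0$, put
$$Q=\Psi\{-a\le\theta\le0,\ |y|\le C_*\rho\},\qquad S=\Psi([0,a]\times\{0\}),$$
$$N=Q\cup\Psi\{0\le\theta\le\omega-a/2,\ |y|\le ce^\theta\}.$$
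Claim 1 is immediate.

The flow of $Y$ increases $\theta$ and preserves $y$. So an orbit from $N\setminus Q$ stays in $N$ until it enters $Q$. For small $c$, it enters through the face $\theta=-a$ with $|y|<\rho$. Before that, it meets $\mathbf 0=\Psi(a,0)$ only if it starts on $S$. Compactness gives claim 2.

Take $w$ from Lemma 2. Put $h^\eta=h+w/(1-bw)$ on $Q$ and $h^\eta=h$ elsewhere. For small $\rho$, independently of $\eta$, we have $|h^\eta|\le2\varepsilon$ and $\dot\theta\ge1/2$ on $Q$. Equation (3) becomes $dy/d\theta=Bw$. Claim 3 follows on taking the accuracy in Lemma 2 small enough.

Both end faces of the second set in the definition of $N$ lie in $Q$, and $S'$ misses $Q$. Hence $S'$ enters $N$ through the lateral surface $\{\varphi=c\}$, where $\varphi=e^{-\theta}|y|$. There $Y\varphi=-c<0$. By Sard's theorem we may take $c$ to be a regular value of $\varphi$ along $S'$. This gives claim 4. ∎

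**Lemma 5.** *Assume (L) and (R$_0$), and let $\varepsilon_0\in(0,\bar\varepsilon)$. There are static laws $\kappa_0,\kappa_1,\kappa_2$, numbers $0<\varepsilon_{j+1}\le\varepsilon_j/2$ and compact sets $A_j\subset\mathcal B_{\varepsilon_j}\setminus\{\mathbf 0\}$, $j\ge0$, such that:*

1. *$\{\mathbf 0\}\cup\bigcup_jA_j$ contains $\bar{\mathcal B}_{\varepsilon_2}$, and $((-1)^j\varepsilon_{j+1},0,\dots,0)\in\operatorname{int}A_j$.*
2. *If $j\equiv i$, every solution of the closed loop with $\kappa_i$ starting in $A_j$ stays in $\mathcal B_{\varepsilon_j}$, visits $\operatorname{int}A_{j+3},\operatorname{int}A_{j+6},\dots$, and reaches $\mathbf 0$ in time less than $4\varepsilon_j$.*
3. *If $j\equiv i$, there is $\delta>0$ such that no $\delta$-trajectory of $\kappa_i$ starting in $\bar{\mathcal B}_{\varepsilon_{j+3}}$ leaves $\mathcal B_{\varepsilon_j}$.*

**Proof.** *The sets.* Apply Lemma 4 successively with $\varepsilon=\varepsilon_j$, $\nu=(-1)^j$ and, for $j\ge3$, $S'=S_{j-3}$. The last choice is allowed because $j$ and $j-3$ have opposite parities. Define
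$$A_j=\{x\in N_j\setminus\operatorname{int}N_{j+2}:\ (-1)^jx_1\ge0\}.$$
This is a compact subset of $N_j\setminus(Q_j\cup S_j)$. Once $N_j$ is known, choose $\varepsilon_{j+1}\le\varepsilon_j/2$ so that:

- $\bar{\mathcal B}_{\varepsilon_{j+1}}\subset\operatorname{int}N_j\setminus Q_j$;
- if $j\ge2$, this ball misses the $Y_{j-2}$-orbit segments from $A_{j-2}$ to $Q_{j-2}$.

A non-zero point of $N_1$ lies in $N_j\setminus N_{j+1}$ for some $j\ge1$. According to the sign of $x_1$, it belongs to $A_j$ or to $A_{j-1}$. Claim 1 follows.

*The laws.* Take smooth $\chi_j:M\to[0,1]$ that equal $1$ on $N_j$ and are supported in $\mathcal B_{\varepsilon_j}$. Set
$$\kappa_i=\sum_{j\equiv i}(\chi_j-\chi_{j+3})\,h_j^{\eta_j},\qquad i=0,1,2. \tag{7}$$
The sum is locally finite away from $\mathbf 0$. For $j\equiv i$ we have $|\kappa_i|\le2\varepsilon_j$ on $N_j$, so $\kappa_i$ is a static law. Moreover, $\kappa_i=h_j^{\eta_j}$ on $N_j\setminus\mathcal B_{\varepsilon_{j+3}}$.

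It remains to specify $\chi_{j+3}$ and $\eta_j$. Let $p$ be the first point of $S_j$ in $N_{j+3}$. Then $(-1)^{j+3}p_1>0$, and $p$ lies outside $Q_j\cup Q_{j+3}\cup\bar{\mathcal B}_{\varepsilon_{j+4}}$. In particular, $N_{j+3}$ and $A_{j+3}$ coincide near $p$. Along $S_j$ up to $p$, and near $p$, the closed-loop field is
$$(1-\chi_{j+3})Y_j+\chi_{j+3}Y_{j+3}.$$

By Lemma 4(4), all convex combinations of $Y_j$ and $Y_{j+3}$ cross $\partial N_{j+3}$ inward near $p$, with a uniform margin. Choose $\chi_{j+3}$ supported in a thin enough neighborhood of $N_{j+3}$. Then the solution from the initial point of $S_j$ follows $S_j$ almost to $p$ and enters $\operatorname{int}A_{j+3}$ in total time less than $\varepsilon_j/3$. By continuous dependence, solutions leaving $Q_j$ within distance $\eta_j$ of that initial point also enter $\operatorname{int}A_{j+3}$ within this time, if $\eta_j$ is small. Fix such an $\eta_j$.

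*Convergence.* A solution from $A_j$ follows $Y_j$ to $Q_j$ without meeting $\mathcal B_{\varepsilon_{j+3}}$. It then crosses $Q_j$ and enters $\operatorname{int}A_{j+3}$. This takes less than $3\varepsilon_j$ and happens inside $N_j$. Since $3\sum_{l\ge0}\varepsilon_{j+3l}<4\varepsilon_j$, claim 2 follows.

*Trapping.* Consider a solution starting on the sphere $|x|=\varepsilon_{j+3}$, which lies in $N_j\setminus Q_j$. Until it enters the open ball $\mathcal B_{\varepsilon_{j+3}}$, it follows the route just described, and this route ends in $A_{j+3}\subset\mathcal B_{\varepsilon_{j+3}}$. So it does enter that ball, without leaving $\mathcal B_{\varepsilon_j}$ beforehand.

Suppose that claim 3 fails. Restarting at last exit times, we obtain $\delta_l$-trajectories, with $\delta_l\to0$, that run from the inner to the outer boundary of the shell $\varepsilon_{j+3}\le|x|\le\varepsilon_j$ within this shell. By the Arzelà–Ascoli theorem, a subsequence converges to a solution starting on the inner sphere. This solution stays in the shell either forever or until it reaches the outer sphere. Both cases contradict the previous paragraph. ∎

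Fix these objects. We say that a static law $k$ has *type $i$* if $k=\kappa_i$ near $\mathbf 0$. Lemma 5(3) holds for such a law for all large $j\equiv i$. In particular, the only solution starting at $\mathbf 0$ is constant, so all forward solutions are unique.

A point $x\neq\mathbf 0$ is *captured* by a law $k$ of type $i$ if its solution visits $\operatorname{int}A_j$ for all large $j\equiv i$. By Lemma 5(2), one such visit suffices, provided that $k=\kappa_i$ on $\mathcal B_{\varepsilon_j}$. If this visit occurs at time $t$, nearby solutions are in $\operatorname{int}A_j$ at the same time, and their settling times lie in $[t,t+4\varepsilon_j]$. Since $j$ can be arbitrarily large, we obtain:

**(C)** *The captured points form an open set, on which the settling time $\Theta_k$ is continuous. If $k$ depends smoothly on a parameter and is independent of it near $\mathbf 0$, both statements hold jointly in the point and the parameter.*

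**Lemma 6.** *Let $X$ be a closed neighborhood of $\mathbf 0$. For $r\in X$, let $k^r$ be a law of some type whose solution from $r$ reaches $\mathbf 0$ by time $T$. Suppose that every bounded sequence in $X$ has a subsequence $r_l\to r$ along which $k^{r_l}$ converges locally uniformly to a law $k$ of some type, whose solution from $r$ reaches $\mathbf 0$ by time $T$. Then $(k^r)$ is a robust $T$-stabilizer on $X$.*

**Proof.** Property (S1) is clear. Take such a subsequence, and let $x_*$ be the solution for $k$ starting at $r$. Let $x_l$ be $\delta_l$-trajectories of $k^{r_l}$ with $d(x_l(0),r_l)\le\delta_l\to0$.

On every compact set, the $x_l$ are $\delta_l'$-trajectories of $k$ with $\delta_l'\to0$. By forward uniqueness and the Arzelà–Ascoli theorem, they converge to $x_*$ uniformly for $t\le T$. Since $x_*(T)=\mathbf 0$, Lemma 5(3) keeps them in arbitrarily small balls for $t\ge T$. Hence $\sup_td(x_l(t),x_*(t))\to0$. The same applies to the nominal solutions $x^{r_l}$.

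It follows, by contradiction, that the supremum of $d(x(t),x^r(t))$ over all data allowed in (S3) tends to zero with $\delta$. For small $\delta$ it is therefore bounded by a function of class $\mathcal K$. In the same way, $\sup_t|x^r(t)|$ is bounded on bounded sets and tends to zero as $r\to\mathbf 0$. Finally, locally uniform convergence and $k(\mathbf 0)=0$ give the last condition in (S2). ∎

We call a *$T$-cover* of $X$ a finite collection of closed sets $X_i$ covering $X$, together with laws $k_i$, each of some type, such that every non-zero point of $X_i$ is captured by $k_i$ with settling time less than $T$. Given a $T$-cover, put $k^r=k_i$ for the least $i$ with $r\in X_i$. The hypothesis of Lemma 6 holds, as one sees by passing to a subsequence with constant $i$. So a $T$-cover defines a robust $T$-stabilizer.

**Theorem 1.** *Let the plant (1), with $n\ge3$, satisfy (L) and (R$_0$). For every $T>0$ there is a robust $T$-stabilizer on a neighborhood of $\mathbf 0$ that uses only three static laws.*

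**Proof.** Take $4\varepsilon_0<T$. By Lemma 5, the sets $X_i=\{\mathbf 0\}\cup\bigcup_{j\equiv i}A_j$ and the laws $\kappa_i$ form a $T$-cover of $\bar{\mathcal B}_{\varepsilon_2}$. ∎

### 4.2 Global stabilization by $n+1$ laws

**Theorem 2.** *Let the plant (1), with $n\ge3$, satisfy (L), (G) and (R). For every $T>0$ there is a robust $T$-stabilizer on $M$ that uses only $n+1$ static laws.*

**Proof.** We construct a $T$-cover of $M$ with indices $i=0,\dots,n$. The index of $\kappa_i$ is read modulo 3. Take $4\varepsilon_0<T/2$ and put
$$\tau_l=(1-2^{-l-1})T,\qquad\sigma_l=(\tau_{l+1}-\tau_l)/3,\qquad R_l=2^l\varrho,$$
with a small $\varrho\in(0,\varepsilon_2/2)$. By induction on $l$ we construct laws $k_i^l$, equal to $\kappa_i$ on $\bar{\mathcal B}_\varrho$, and compact sets $C_i^l\ni\mathbf 0$, such that:

- **(a)** $C_i^l$ is forward invariant under $k_i^l$, and its non-zero points lie in the open set $D_i^l$ of points captured by $k_i^l$ with settling time less than $\tau_l$;
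- **(b)** $\bigcup_iC_i^l\supset\bar{\mathcal B}_{R_{l+1}}$;
- **(c)** for each $i$, the plant can steer every point of the sphere $|x|=R_{l+1}$ to $C_i^l$ in time less than $\sigma_l$, without meeting $\bar{\mathcal B}_{R_l}$.

*The case $l=0$.* Let $k_i^0=\kappa_i$. Let $C_i^0$ consist of $\mathbf 0$ and the forward orbits of the sets $A_j$ with $j\equiv i$. Lemma 5 gives (a) and (b).

For (c), let $|x|=2\varrho$. One of the two indices $j\in\{0,\dots,5\}$ with $j\equiv i$ satisfies $(-1)^jx_1\ge0$. The segment from $x$ to $x+((-1)^j\varepsilon_{j+1},0,\dots,0)$ then misses $\mathcal B_{2\varrho}$. If $\varrho$ is small, it ends in $\operatorname{int}A_j$. Since $g_1=\partial/\partial x_1$, a constant input $u_1$ of large magnitude follows this segment arbitrarily closely and arbitrarily fast.

*The induction step.* Let $\vartheta_i\ge0$ be a smooth function whose zero set is exactly $C_i^l\cup\bar{\mathcal B}_{R_l}$. On $M'=M\setminus\{\mathbf 0\}$ consider the systems
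$$\dot x=F\big(x,\ k_i^l(x)+\vartheta_i(x)v\big). \tag{8}$$
Let $K=\{R_{l+1}\le|x|\le R_{l+3}\}$. Let $G_i$ be the union of the sets $\operatorname{int}A_j$ with $j\equiv i$ and $\varepsilon_j<\min\{\varrho,\sigma_l/4\}$.

By (G), any $x\in K$ can be steered to the sphere $|x|=R_{l+1}$ in time less than $\sigma_l$. Stop at the first hit, and continue to $C_i^l$ by (c). This path misses $\bar{\mathcal B}_{R_l}$. Unless $x\in C_i^l$ already, stop just before the first contact with $C_i^l$, at a point of $D_i^l$. Up to that instant $\vartheta_i$ is bounded away from zero, so the path is a trajectory of (8). Now continue with $v=0$. In all cases we reach $G_i$ in time less than $\tau_l+2\sigma_l$. Lemma 3, with this value of $\tau$, gives open sets $O_i$.

By (R) and the accessibility theorem [15], the set reachable from a point in arbitrarily short time, within an arbitrarily small neighborhood, has non-empty interior. Also $K\subset\overline{O_i}$. So every point of the sphere $|x|=R_{l+2}$ can be steered into $O_i$ by the plant in time less than $\sigma_{l+1}$, without meeting $\bar{\mathcal B}_{R_{l+1}}$. The same control works for nearby points. Hence a compact subset $K_i\subset O_i$ serves as a target for the whole sphere. Enlarge the compact sets $K_i\subset O_i$ so that they cover $K$.

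Take $v_i$ from Lemma 3 and set
$$k_i^{l+1}=k_i^l+\vartheta_iv_i .$$
Let $C_i^{l+1}$ be the union of $C_i^l$ and the forward orbits of $K_i$ under $k_i^{l+1}$. The points of $K_i$ are captured with settling time less than $\tau_l+3\sigma_l=\tau_{l+1}$. The set $C_i^{l+1}$ is compact by continuous dependence on $[0,T]$, and solutions in $C_i^l$ are unchanged. Thus (a)–(c) hold for $l+1$.

*The limit.* For all $l'\ge l$, we have $k_i^{l'}=k_i^l$ on $C_i^l\cup\bar{\mathcal B}_{R_l}$. So the sequence is eventually constant on every ball. Its limit $k_i$ is a static law that equals $\kappa_i$ near $\mathbf 0$ and equals $k_i^l$ on $C_i^l$. The sets
$$X_i=C_i^0\cup\bigcup_{l\ge1}\big(C_i^l\setminus\mathcal B_{R_l}\big)$$
are closed, because the union is locally finite. They cover $M$ by (b). By (a), they form a $T$-cover with the laws $k_i$. ∎

### 4.3 Assignment of a constant settling time

**Theorem 3.** *Consider the plant (1) with $n\ge3$.*

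1. *Assume (R$_0$). Condition (L) holds if and only if, for every $T>0$, there is a robust $T$-stabilizer with a constant settling time on some neighborhood of $\mathbf 0$.*
2. *Assume (R). Conditions (L) and (G) hold if and only if, for every $T>0$, there is a robust $T$-stabilizer with a constant settling time on $M$.*

**Proof.** *Necessity.* Any robust $T$-stabilizer steers $r$ to $\mathbf 0$ by time $T$ with a continuous control. By (S2), this control tends to zero uniformly as $r\to\mathbf 0$. As $T$ is arbitrary, (L) follows, and so does (G) when $X=M$.

*Sufficiency.* Start from the $T$-cover $(X_i,k_i)$ of $X$ built in Theorem 1 or Theorem 2. Fix $r\in X\setminus\{\mathbf 0\}$ and $i$ with $r\in X_i$. Let $\bar x$ be the solution for $k_i$ starting at $r$, and let $\Theta<T$ be its settling time. The curve $\bar x$ is injective on $[0,\Theta]$ and has non-zero velocity on $[0,\Theta)$.

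*Step 1: a detour near the origin.* Take $\varepsilon\le T-\Theta$ small. Take $0<t_1<t_2<\Theta$ so close to $\Theta$ that $\bar x|_{[t_1,\Theta]}$ is $\varepsilon$-small and lies in $\mathcal O_\varepsilon$. Apply Lemma 1 to the germs of $\bar x$ at $t_1$ and $t_2$, with
$$Z=\bar x([0,t_1]\cup[t_2,\Theta]),\qquad\tau=t_2-t_1+T-\Theta .$$
This gives an embedded trajectory $(\gamma,u)$.

The function $u(t)-k_i(\gamma(t))$ vanishes near both ends. Regarded as a function on the arc, it extends to a smooth map $w$ with compact support in $M\setminus Z$. The extension can be taken with $\sup|w|$ arbitrarily small when $\varepsilon$ is small. Since $\mathbf 0\in Z$, the law $\tilde k=k_i+w$ has the same type as $k_i$. Its solution from $r$ consists of $\bar x|_{[0,t_1]}$, then $\gamma$, then $\bar x|_{[t_2,\Theta]}$. Thus $r$ is captured by $\tilde k$, with settling time exactly $T$.

*Step 2: tuning.* Take a flow box (3) for $\tilde k$ around a short regular piece of $\gamma$, so thin that it meets the rest of this solution nowhere. In it, add a control $\chi(y)v(\theta)$, where $\chi$ is a cutoff equal to $1$ near $y=0$ and $v$ is smooth and compactly supported.

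For the solution entering at $y=0$, consider the passage time and the exit value of $y$. Their derivative with respect to $v$ at $v=0$ is
$$v\mapsto\int\big(-b(\theta,0)v,\ B(\theta,0)v\big)\,d\theta .$$
By regularity it maps onto $\mathbb R^n$. The implicit function theorem gives a smooth family $v_\lambda$, $|\lambda|\le\lambda_0$, with $v_0=0$, for which the exit point is unchanged and the passage time increases by $\lambda$.

Call the resulting laws $k_{r,\lambda}$. They capture $r$ with settling time $T+\lambda$. Taking $\varepsilon$ and $\lambda_0$ small, we also have
$$\sup_M|k_{r,\lambda}-k_i|\le|r| . \tag{9}$$

By (C), there is a compact neighborhood $P_r\subset\{|r|/2\le|x|\le2|r|\}$ of $r$ whose points are captured for all $|\lambda|\le\lambda_0$, with settling time less than $T$ at $\lambda=-\lambda_0$ and greater than $T$ at $\lambda=\lambda_0$. By continuity, each $x\in P_r$ has settling time exactly $T$ for some $\lambda$. Let $\lambda_r(x)$ be the least such value.

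*Step 3: selection.* Cover each compact set $X\cap\{2^l\le|x|\le2^{l+1}\}$, $l\in\mathbb Z$, by finitely many sets $P_r$ with centers $r$ in that set. Enumerate all of them. This family is locally finite in $M\setminus\{\mathbf 0\}$. For $x_0\in X\setminus\{\mathbf 0\}$, take the first $P_r$ containing $x_0$ and put
$$k^{x_0}=k_{r,\lambda_r(x_0)} .$$
Put $k^{\mathbf 0}=k_0$. Every non-zero initial state now has settling time $T$.

It remains to check the hypothesis of Lemma 6. Let $x_l\to x$ in $X$. If $x\ne\mathbf 0$, then along a subsequence the set $P_r$ is fixed and $\lambda_r(x_l)\to\lambda$. The laws converge to $k_{r,\lambda}$, which by (C) captures $x$ with settling time $T$. If $x=\mathbf 0$, then by (9) a subsequence of the laws converges uniformly to one of the $k_i$, whose solution from $\mathbf 0$ is constant. ∎

**Corollary 1.** *For an analytic plant (1) with $n\ge3$, the following are equivalent:*

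- *(L) and (G) hold;*
- *for every $T>0$ there is a robust $T$-stabilizer on $M$ using at most $n+1$ static laws;*
- *for every $T>0$ there is a robust $T$-stabilizer on $M$ with a constant settling time.*

**Proof.** For analytic plants (G) implies (R), so Theorems 2 and 3 apply. The necessity argument above uses neither the rank condition nor constancy of the settling time. ∎

**Remark 1 (input delay).** As in [22], the constant settling time carries over to the unperturbed plant $\dot x=F(x,u(t-\tau))$ with zero initial input. Assume the conditions of Theorem 2, and let $f$ be forward complete. Let $y(t)=x(t+\tau)$ be the nonlinear predictor, computed from $x(t)$ and the stored input [16]. Under $u(t)=k^{y(0)}(y(t))$, with the global family of Theorem 3, the predictor solves (2). The flow of $f$ does not take a non-zero state to $\mathbf 0$. So every $x_0\ne\mathbf 0$ has settling time exactly $T+\tau$.

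## 5 Examples

### 5.1 The nonholonomic integrator

The system
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1$$
satisfies (L), (G) and (R). Four static laws therefore stabilize it globally and robustly within any prescribed time, and any constant settling time can be assigned.

In contrast with the linear design in [22], the dependence on the initial state cannot be continuous. Suppose that $(x,r)\mapsto k^r(x)$ is continuous and that (S1) holds. For $r\ne0$ the solution $x^r$ is neither constant nor periodic. So on a small sphere, the maps
$$r\mapsto(x^r(t)-r)/t,\qquad0<t\le T,$$
extend at $t=0$ to a homotopy without zeros between $r\mapsto F(r,k^r(r))$ and $r\mapsto-r/T$. By the degree argument of [7], the image of $F$ then contains a neighborhood of zero. But it contains no vector $(0,0,c)$ with $c\ne0$. In particular, one law is not enough, even locally.

### 5.2 The number of laws cannot be reduced

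Consider $\dot x=u$ on the torus $\mathbb T^n$, which satisfies (L), (G) and (R). Suppose that a robust $T$-stabilizer on $\mathbb T^n$ uses $s$ laws. Take $R$ larger than the diameter, and $\delta\le\delta_R$ so small that $\bar{\mathcal B}_{\beta_R(\delta)}$ is contractible.

Let $U_i$ be the open $\delta$-neighborhood of the set of states to which the $i$-th law is assigned. Approximate this law by a smooth one whose solutions are its $\delta$-trajectories. By (S3), the smooth flow deforms $U_i$ into the contractible ball in time $T$. So all cohomology classes of degree one vanish on each $U_i$, and every cup product of $s$ such classes is zero. The torus has a non-zero product of $n$ classes of degree one. Hence $s\ge n+1$, and the number in Theorem 2 is optimal. This is the classical Lusternik–Schnirelmann argument.

Almost as many laws can be needed in $\mathbb R^n$. Let $\Sigma\cong\mathbb T^{n-1}$ be a hypersurface through the origin, with a closed tubular neighborhood $W$. Consider
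$$\dot x=f(x)+a(x)u,\qquad u\in\mathbb R^n .$$
Here $f(0)=0$ and $f$ points strictly inward on $\partial W$. The scalar function $a$ vanishes exactly on $\partial W$, to first order.

Off $\partial W$, any smooth path can be followed at any speed, and the drift crosses $\partial W$ inward. This gives (L) and (G). On $\partial W$, the brackets $[f,a\,\partial/\partial x_j]$ span $\mathbb R^n$, which gives (R). The set $W$ is invariant under all controls and retracts onto $\Sigma$. The preceding argument, applied to initial states in $\Sigma$, gives $s\ge n$.

## 6 Conclusions

For control-affine plants of dimension at least three that satisfy the rank condition, small-time null controllability in the sense of (L) and (G) is exactly what is needed to assign every constant settling time by initial-state-dependent static feedback. Robustness to small noises and disturbances requires no further assumption. If a bound on the settling time is enough, the controller has to store only $\lceil\log_2(n+1)\rceil$ bits, written once at $t=0$.

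The proofs give no quantitative estimate of $\delta_R$ or $\beta_R$, and they do not cover $n\le2$. We do not know whether two laws always suffice locally, or whether the worst case on $\mathbb R^n$ is $n$ or $n+1$ laws.

## References

[1] R. Aldana-López, R. Seeber, H. Haimovich, D. Gómez-Gutiérrez. On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica* 158, 2023.

[2] F. Ancona, A. Bressan. Patchy vector fields and asymptotic stabilization. *ESAIM: COCV* 4, 1999.

[3] F. Ancona, A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré C* 24, 2007.

[4] Z. Artstein. Stabilization with relaxed controls. *Nonlinear Anal.* 7, 1983.

[5] Y. Baryshnikov. Topological perplexity of feedback stabilization. *J. Appl. Comput. Topol.* 7, 2023.

[6] S. P. Bhat, D. S. Bernstein. Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.* 38, 2000.

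[7] R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 1983.

[8] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control* 42, 1997.

[9] J.-M. Coron. Linearized control systems and applications to smooth stabilization. *SIAM J. Control Optim.* 32, 1994.

[10] J.-M. Coron. On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. *SIAM J. Control Optim.* 33, 1995.

[11] Y. Ding, B. Zhou. Exact prescribed-time control based on simple harmonic motion: stability analysis and nonsingular sliding mode stabilization. arXiv:2608.01952, 2026.

[12] M. Farber. Topological complexity of motion planning. *Discrete Comput. Geom.* 29, 2003.

[13] A. Fathi. Regularity of $C^1$ solutions of the Hamilton–Jacobi equation. *Ann. Fac. Sci. Toulouse Math.* 12, 2003.

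[14] V. I. Korobov. A solution of the synthesis problem using controllability function. *Dokl. Akad. Nauk SSSR* 248, 1979.

[15] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.

[16] M. Krstic. Input delay compensation for forward complete and strict-feedforward nonlinear systems. *IEEE Trans. Automat. Control* 55, 2010.

[17] J. Kuang. Sufficient conditions for exact convergence time in prescribed-time control. arXiv:2610.30147, 2026.

[18] Yu. S. Ledyaev, E. D. Sontag. A Lyapunov characterization of robust stabilization. *Nonlinear Anal.* 37, 1999.

[19] P. Morin, C. Samson. Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics. *ESAIM: COCV* 4, 1999.

[20] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.

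[21] A. Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control* 57, 2012.

[22] A. Polyakov, M. Krstic. Fixed-time stabilization with a prescribed constant settling time by static feedback for delay-free and input delay systems. arXiv:2307.01621, 2023.

[23] C. Prieur, R. Goebel, A. R. Teel. Hybrid feedback control and robust stabilization of nonlinear systems. *IEEE Trans. Automat. Control* 52, 2007.

[24] L. Rifford. On the existence of local smooth repulsive stabilizing feedbacks in dimension three. *J. Differential Equations* 226, 2006.

[25] L. M. Silverman, H. E. Meadows. Controllability and observability in time-variable linear systems. *SIAM J. Control* 5, 1967.

[26] Y. Song, Y. Wang, J. Holloway, M. Krstic. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica* 83, 2017.

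[27] E. D. Sontag. Universal nonsingular controls. *Systems Control Lett.* 19, 1992.

[28] E. D. Sontag. Clocks and insensitivity to small measurement errors. *ESAIM: COCV* 4, 1999.
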